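\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\R}{{\bf R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Lyapunov stability of time-changed stochastic differential equations from one maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu gave Lyapunov criteria for the stochastic stability, asymptotic stability and global asymptotic stability of scalar equations with Lipschitz coefficients, driven by a Brownian motion time-changed by an inverse stable subordinator. We derive these criteria from one stopping time and Ville's maximal inequality, with no recurrence argument and no martingale convergence theorem. For the two asymptotic criteria we make explicit two properties that Wu's proofs use without assuming them: the Lyapunov function is decrescent, and its rates of decrease are uniform on annuli. Two examples show that the printed statements are false if either property is simply omitted. By an additional lemma, decrescence can be omitted when the decrease is strict in physical time, and uniformity can be replaced by lower semicontinuity of the rates.
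\end{abstract}

\end{frontmatter}

\section{Introduction}

Lyapunov's method decides the long-time behavior of a stochastic differential equation (SDE) without solving it. For It\^o equations it is developed in the books of Kushner~\cite{Kushner}, Khasminskii~\cite{Khas} and Mao~\cite{MaoBook}. Stability in probability follows there from a maximal inequality. Asymptotic stability takes two further steps. One shows first that the solution comes close to the origin, and then that it stays close. The second step uses either the supermartingale convergence theorem~\cite{Kushner,Khas} or a restart at a stopping time~\cite{MaoBook}.

Kobayashi~\cite{Kob} developed a calculus for equations with two clocks, such as
\begin{equation}\label{sde}
\dd X(t)=\rho(t,E_t,X(t))\,\dd t+f(t,E_t,X(t))\,\dd E_t+g(t,E_t,X(t))\,\dd B_{E_t},\qquad X(0)=x_0,
\end{equation}
where $E_t$ is an inverse stable subordinator and $B$ is an independent Brownian motion. Wu~\cite[Theorems 3.1--3.3]{Wu} stated three Lyapunov criteria for~\eqref{sde}. The central one is Theorem~3.2, on asymptotic stability. Its proof adapts the restart argument and uses six stopping times. Nane and Ni~\cite{NN} extended that proof, with the same structure, to L\'evy noise. Pathwise stability and equations with memory and switching were studied later in~\cite{NN2,ZY}. We know of no shorter published proof of Wu's criterion.

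The criterion needs a correction. The proof in~\cite{Wu} infers from $V(t_1,t_2,0)=0$ that the Lyapunov function $V$ is \emph{decrescent}, that is, $V(t_1,t_2,x)\to0$ as $x\to0$ uniformly in $(t_1,t_2)$. The same step occurs in~\cite[Section 4.2]{NN}. This inference is invalid, and Example~\ref{ex1} shows that Theorems~3.2 and~3.3 of~\cite{Wu} are false as printed. The proof of the global criterion also needs the rates of decrease of $V$ to be uniform on annuli, and Example~\ref{ex2} shows that pointwise positivity is not enough.

In this paper we prove the three criteria under the hypotheses that Wu's proofs actually use (Theorems~\ref{t1}--\ref{t3}). The idea is to multiply $V$ by a weight that grows slowly from $1$ to $n$. Up to a correction of size $1/n$, the product is still a nonnegative supermartingale. The inequality that keeps $V$ below a level $\lambda$ therefore also forces it below $\lambda/n$ eventually. This replaces both of the classical steps, and the proof takes one paragraph.

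We then go beyond what the earlier proofs give. Theorem~\ref{t4} proves Wu's Theorem~3.2 exactly as printed when the decrease is strict in the clock $t$; the only other case is the one containing Example~\ref{ex1}. It also proves the global criterion for decrescent $V$ with lower semicontinuous pointwise rates. These additions need one more lemma, which is not used in Theorems~\ref{t1}--\ref{t3}.

The ingredients have precedents. The maximal inequality is due to Ville~\cite{Ville}, and its use for Theorem~\ref{t1} is classical. Weighting a Lyapunov function and adding a compensating term is the device behind Kushner's finite-time estimates~\cite[Chapter III]{Kushner}. Weighted supermartingales are also combined with Ville's inequality in stochastic approximation; see~\cite[Section 5.3]{CM}. The contribution here is the capped weight~\eqref{weight}, which turns this device into a proof of asymptotic stability with no relation assumed between $V$ and its rate of decrease.

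\section{Time-changed stochastic differential equations}

Let $U$ be a stable subordinator of index $\beta\in(0,1)$, with $\EE e^{-uU(s)}=e^{-su^\beta}$, and put
\[
E_t=\inf\{s>0:U(s)>t\}.
\]
The process $E$ is continuous and nondecreasing, $E_0=0$, and $E_t\to\infty$ almost surely. Its mean is $\EE E_t=t^\beta/\Gamma(1+\beta)$; see~\cite{MS}.

Let $B$ be a standard Brownian motion independent of $U$. Let $(\mathcal F_s)$ be the usual augmentation of $\sigma(B_u:u\le s)\vee\sigma(E_u:u\ge0)$, and set $\mathcal G_t=\mathcal F_{E_t}$. Then $B_{E_t}$ is a continuous $(\mathcal G_t)$-local martingale with quadratic variation $E_t$~\cite[Chapter V, \S1]{RY}. We keep the standing assumptions of~\cite{Wu}.

\begin{assum}\label{as}
The functions $\rho,f,g:\R_+\times\R_+\times\R\to\R$ are Borel, vanish at $x=0$, and are Lipschitz in $x$ uniformly in $(t_1,t_2)$. For each c\`adl\`ag adapted process $\xi$, their values at $(t,E_t,\xi(t-))$ form c\`agl\`ad adapted processes.
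\end{assum}

The last requirement is automatic for continuous coefficients. Under Assumption~\ref{as}, equation~\eqref{sde} has a unique adapted solution for each $x_0\in\R$~\cite[Lemma 4.1]{Kob}. Its paths are continuous, and $x_0=0$ gives the trivial solution $X\equiv0$.

For completeness we include the proof of the maximal inequality.

\begin{lem}[Ville]\label{ville}
Let $Y=y_0+N-D$ be nonnegative, where $y_0$ is a constant, $N$ is a continuous local martingale, $D$ is continuous, adapted and nondecreasing, and $N_0=D_0=0$. Then for $\lambda>0$,
\[
\PP\{Y_t\ge\lambda\text{ for some }t\ge0\}\le y_0/\lambda .
\]
\end{lem}

\begin{proof}
Let $\tau$ be the first time that $Y\ge\lambda$, and let $\sigma_k\uparrow\infty$ be bounded stopping times that localize $N$. Then $\lambda\PP\{\tau\le\sigma_k\}\le\EE Y_{\tau\wedge\sigma_k}\le y_0+\EE N_{\tau\wedge\sigma_k}=y_0$. Let $k\to\infty$.
\end{proof}

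\section{Stability of the time-changed equation}

\begin{defn}[\cite{MaoBook,Wu}]
The trivial solution of~\eqref{sde} is
\begin{itemize}
\item[1)] \emph{stochastically stable} if, for every $r>0$, $\PP\{|X(t)|<r\text{ for all }t\}\to1$ as $x_0\to0$;
\item[2)] \emph{stochastically asymptotically stable} if 1) holds and $\PP\{X(t)\to0\}\to1$ as $x_0\to0$;
\item[3)] \emph{globally stochastically asymptotically stable} if 1) holds and $\PP\{X(t)\to0\}=1$ for every $x_0$.
\end{itemize}
\end{defn}

Let $0<h\le\infty$. Throughout, $V(t_1,t_2,x)\ge0$ is a $C^{1,1,2}$ function on $\R_+\times\R_+\times(-h,h)$, so that $V$, $V_{t_1}$, $V_{t_2}$, $V_x$ and $V_{xx}$ are continuous. Write
\[
L_1V=V_{t_1}+\rho V_x,\qquad L_2V=V_{t_2}+fV_x+\tfrac12g^2V_{xx}.
\]
We consider the following conditions, each required for all $t_1,t_2\ge0$.
\begin{itemize}
\item[(V1)] $V(t_1,t_2,0)=0$ and $V(t_1,t_2,x)\ge\mu(|x|)$, where $\mu$ is nondecreasing and $\mu(r)>0$ for $r>0$.
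\item[(V2)] $L_1V\le0$ and $L_2V\le0$.
\item[(V3)] For each $\alpha\in(0,h)$ there are $\gamma_1(\alpha),\gamma_2(\alpha)\ge0$, not both zero, such that $L_1V\le-\gamma_1(\alpha)$ and $L_2V\le-\gamma_2(\alpha)$ whenever $\alpha<|x|<h$.
\end{itemize}
Since $L_1V=L_2V=0$ at $x=0$ under (V1), conditions (V1) and (V3) imply (V2). They are the printed hypotheses of~\cite[Theorem 3.2]{Wu}. The property used in its proof, just before formula~(29) there, is
\begin{itemize}
\item[(D)] $\sup\{V(t_1,t_2,x):t_1,t_2\ge0,\ |x|\le\alpha\}\to0$ as $\alpha\to0$.
\end{itemize}

One construction serves all the theorems. Assume (V1) and (V2), fix $r\in(0,h)$, and put
\[
v_0=V(0,0,x_0),\qquad \lambda=\lambda(r)=\inf\{V(t_1,t_2,x):t_1,t_2\ge0,\ |x|=r\}\ge\mu(r)>0 .
\]
Suppose that $|x_0|<r$ and $v_0<\lambda$. This holds for all small $x_0$, because $v_0\to0$ as $x_0\to0$. Define
\[
T=\inf\{t\ge0:V(t,E_t,X(t))\ge\lambda\},\qquad Z_t=V(t\wedge T,E_{t\wedge T},X(t\wedge T)).
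\]
By continuity, $|X(t)|<r$ for $t<T$, $0\le Z\le\lambda$, and $Z_T=\lambda$ if $T<\infty$. Apply the ordinary It\^o formula to the continuous semimartingale $(t,E_t,X(t))$; one derivative suffices in the coordinates of finite variation~\cite[Chapter IV, \S3]{RY}. It gives
\begin{equation}\label{ito}
Z=v_0+M-A,\qquad A_t=-\int_0^{t\wedge T}L_1V\,\dd s-\int_0^{t\wedge T}L_2V\,\dd E_s ,
\end{equation}
where $M_t=\int_0^{t\wedge T}gV_x\,\dd B_{E_s}$ and all integrands are evaluated at $(s,E_s,X(s))$. Here $M$ is a continuous local martingale, and $A$ is nondecreasing by (V2).

\begin{thm}\label{t1}
If (V1) and (V2) hold, then the trivial solution is stochastically stable.
\end{thm}

\begin{proof}
Lemma~\ref{ville} applied to $Z$ gives $\PP\{|X(t)|<r\text{ for all }t\}\ge\PP\{T=\infty\}\ge1-v_0/\lambda$. The right side tends to $1$ as $x_0\to0$.
\end{proof}

The main theorem says that the same bound holds for convergence to zero.

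\begin{thm}\label{t2}
If (V1), (V3) and (D) hold, then the trivial solution is stochastically asymptotically stable. More precisely, if $|x_0|<r<h$ and $v_0<\lambda(r)$, then
\begin{equation}\label{main}
\PP\{|X(t)|<r\text{ for all }t,\text{ and }X(t)\to0\}\ge1-v_0/\lambda(r).
\end{equation}
\end{thm}

\begin{proof}
Fix an integer $n\ge1$. By (D), choose $\alpha\in(0,r)$ such that $V\le n^{-2}$ for $|x|\le\alpha$. By (V3), the process $S_t=\gamma_1(\alpha)(t\wedge T)+\gamma_2(\alpha)E_{t\wedge T}$ satisfies
\begin{equation}\label{clock}
\dd S\le\dd A\ \text{ while }|X|>\alpha,\qquad S_t\to\infty\ \text{ a.s. on }\{T=\infty\}.
\end{equation}
Put
\begin{equation}\label{weight}
w=\min\{n,\,1+S/\lambda\},\qquad Y=w\,(Z-n^{-2})+n^{-1}.
\end{equation}
Then $Y\ge wZ\ge0$ and $Y_0\le v_0+n^{-1}$. By the product rule,
\[
\dd Y=w\,\dd M-\big[\,w\,\dd A-(Z-n^{-2})\,\dd w\,\big].
\]
The bracket is nonnegative. Indeed, $Z\le n^{-2}$ while $|X|\le\alpha$, and otherwise
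\[
(Z-n^{-2})\,\dd w\le\lambda\,\dd w\le\dd S\le\dd A\le w\,\dd A .
\]
By Lemma~\ref{ville}, with probability at least $1-(v_0+n^{-1})/\lambda$ we have $w_tZ_t<\lambda$ for all $t$. On this event $T=\infty$, so eventually $w_t=n$ and $Z_t<\lambda/n$. Hence
\[
\PP\Big\{T=\infty,\ \limsup_{t\to\infty}Z_t\le\lambda/n\Big\}\ge1-(v_0+n^{-1})/\lambda .
\]
These events decrease in $n$. On their intersection $\mu(|X(t)|)\le Z_t\to0$, so $X(t)\to0$. This proves~\eqref{main}, and the stability assertion follows on letting $x_0\to0$.
\end{proof}

\begin{remark}
The proof also gives a time estimate. With probability at least $1-(v_0+n^{-1})/\lambda$, one has $\mu(|X(t)|)<\lambda/n$ for all $t$ such that $\gamma_1(\alpha)t+\gamma_2(\alpha)E_t\ge(n-1)\lambda$.
\end{remark}

\begin{thm}\label{t3}
Let $V$ be defined for all $x\in\R$. Suppose that (V1) and (D) hold, that (V3) holds for every finite $h$, and that $\inf_{t_1,t_2}V(t_1,t_2,x)\to\infty$ as $|x|\to\infty$. Then the trivial solution is globally stochastically asymptotically stable.
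\end{thm}

\begin{proof}
Stability is Theorem~\ref{t1}. Fix $x_0$ and let $r\to\infty$ in~\eqref{main}, with $h=r+1$. Since $\lambda(r)\to\infty$, we obtain $\PP\{X(t)\to0\}=1$.
\end{proof}

This completes the proof of the three criteria. The rest of the section weakens the hypotheses, so as to recover parts of the printed statements that the proofs in~\cite{Wu} do not reach. In particular, \cite[Theorem 3.3]{Wu} has the following pointwise condition in place of (V3).
\begin{itemize}
\item[(V4)] $L_1V\le-\gamma_1(x)$ and $L_2V\le-\gamma_2(x)$, where $\gamma_1,\gamma_2\ge0$ and $\gamma_1(x)+\gamma_2(x)>0$ for $x\ne0$.
\end{itemize}
The restriction to $x\ne0$ is not printed there, but without it the condition can never hold.

The next lemma follows the idea of Marachkov's theorem for ordinary differential equations (see~\cite{Hat}) and of Mao's stochastic LaSalle theorem~\cite{MaoLaSalle}: with bounded coefficients, each visit to a set takes some time.

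\begin{lem}\label{visit}
Let $C\subset O\subset\R$, with $C$ compact and $O$ open. Almost surely on the event $\{\int_0^\infty\mathbf 1_O(X(t))\,\dd t<\infty\}$, we have $X(t)\notin C$ for all large $t$.
\end{lem}

\begin{proof}
Let $\tau_n=\inf\{t\ge n:X(t)\in C\}$ and $\delta>0$. We first show that
\begin{equation}\label{incr}
\EE\big[(E_{\tau_n+\delta}-E_{\tau_n})\mathbf 1_{\{\tau_n<\infty\}}\big]\le m_\delta:=\EE E_\delta .
\end{equation}
Let $(\mathcal H_s)$ be the usual augmentation of the natural filtration of $(B,U)$. Equation~\eqref{sde} can be solved in the filtration $(\mathcal H_{E_t})$, which is contained in $(\mathcal G_t)$. By uniqueness, $X$ is adapted to this smaller filtration. Thus $\eta=E_{\tau_n}$, with $E_\infty=\infty$, is an $(\mathcal H_s)$-stopping time, because
\[
\{\eta<s\}=\bigcup_{q\in{\bf Q}_+}\{\tau_n\le q\}\cap\{E_q<s\}\in\mathcal H_s .
\]
On $\{\tau_n<\infty\}$ we have $U(\eta)\ge\tau_n$, and therefore
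\[
E_{\tau_n+\delta}-\eta\le\inf\{s>0:U(\eta+s)-U(\eta)>\delta\}.
\]
By the strong Markov property of $U$, the right side has the law of $E_\delta$ on that event. This proves~\eqref{incr}.

Choose $b>0$ so that the closed $b$-neighborhood of $C$ lies in $O$. Let $\kappa$ bound $|\rho|$, $|f|$ and $|g|$ for $x$ in this neighborhood. On $\{\tau_n<\infty\}$ put
\[
\sigma_n=(\tau_n+\delta)\wedge\inf\{t\ge\tau_n:|X(t)-X(\tau_n)|\ge b\},\qquad \Delta_n=|X(\sigma_n)-X(\tau_n)|,
\]
and put $\Delta_n=0$ elsewhere. Equation~\eqref{sde}, the It\^o isometry and~\eqref{incr} give
\[
\EE\Delta_n\le\kappa(\delta+m_\delta+\sqrt{m_\delta}).
\]
Let $\Lambda$ be the event that $X$ spends finite time in $O$ but every $\tau_n$ is finite. On $\Lambda$, for all large $n$,
\[
\sigma_n-\tau_n\le\int_n^\infty\mathbf 1_O(X(t))\,\dd t<\delta,
\]
so $\Delta_n=b$. Fatou's lemma yields $b\,\PP(\Lambda)\le\kappa(\delta+m_\delta+\sqrt{m_\delta})$. Let $\delta\to0$.
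\end{proof}

\begin{thm}\label{t4}
\begin{itemize}
\item[(a)] Theorems~\ref{t2} and~\ref{t3} hold without (D) if, in each use of (V3), $\gamma_1(\alpha)>0$ for arbitrarily small $\alpha$.
\item[(b)] Theorem~\ref{t3}, with (D) retained, holds with (V4) in place of (V3) if $\gamma_1(x)$ and $\gamma_2(x)$ are lower semicontinuous.
\end{itemize}
\end{thm}

\begin{proof}
In both cases (V2) holds, and it suffices to prove~\eqref{main}. Apply Lemma~\ref{ville} to $Z+A=v_0+M$ at arbitrarily high levels. This shows that $A_\infty<\infty$ almost surely.

(a) Let $\gamma_1(\alpha)>0$. On $\{T=\infty\}$, the time spent by $X$ in $O=\{|x|>\alpha\}$ is at most $A_\infty/\gamma_1(\alpha)$. Lemma~\ref{visit} with $C=\{2\alpha\le|x|\le r\}$ shows that eventually $|X(t)|<2\alpha$. Letting $\alpha\to0$ along a sequence, we find that $X(t)\to0$ almost surely on $\{T=\infty\}$. This event has probability at least $1-v_0/\lambda$.

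(b) The proof of Theorem~\ref{t2} works for any continuous, adapted, nondecreasing $S$ with $S_0=0$ that satisfies~\eqref{clock}. Take
\[
S_t=A_t+\int_0^{t\wedge T}\mathbf 1_{\{|X(s)|\le\alpha\}}\,\dd E_s .
\]
The first part of~\eqref{clock} is clear. For the second, lower semicontinuity gives $c\in(0,1)$ with $\gamma_1+\gamma_2>2c$ on $\{\alpha\le|x|\le r\}$. The set $C=\{\alpha\le|x|\le r,\ \gamma_2\le c\}$ is compact and lies in the open set $O=\{\gamma_1>c\}$. On $\{T=\infty\}$, the time spent in $O$ is at most $A_\infty/c$, so by Lemma~\ref{visit} the solution eventually avoids $C$. From then on, at each time either $|X|\le\alpha$ or $\gamma_2(X)>c$. Hence $\dd S\ge c\,\dd E$, and $S_t\to\infty$.
\end{proof}

Part (a) proves~\cite[Theorem 3.2]{Wu} as printed, except when $\gamma_1(\alpha)=0$ for all small $\alpha$. In that case Theorem~\ref{t2} proves it under (D), and the first example below shows that some such extra hypothesis is needed.

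\section{Examples}

Both examples have continuous coefficients satisfying Assumption~\ref{as}. The first is in the spirit of Massera's deterministic example on decrescence~\cite{Massera}. It shows that (D) cannot be deleted from Theorems~\ref{t2} and~\ref{t3}. The second shows that lower semicontinuity cannot be deleted from Theorem~\ref{t4}(b).

\begin{exam}\label{ex1}
Let $q(t)=(1+t)\sin\log(1+t)$ and $a(t)=1+q(t)^2$. Since $|q'|\le\sqrt2$, we have $|a'|\le2a$. Consider the linear equation with bounded coefficients
\[
\dd X(t)=-\frac{a'(t)}{2a(t)}X(t)\,\dd t-\frac{1}{2a(t)}X(t)\,\dd E_t .
\]
The function $V=a(t_1)x^2$ satisfies
\[
V\ge x^2,\qquad L_1V=0,\qquad L_2V=-x^2 .
\]
Thus (V1), (V3) and (V4) hold, with $\gamma_1=0$ and $\gamma_2(x)=x^2$, and $V$ is radially unbounded. These are all the printed hypotheses of~\cite[Theorems 3.2 and 3.3]{Wu}. The solution is
\[
X(t)=x_0\,a(t)^{-1/2}e^{-I_t/2},\qquad I_t=\int_0^t\frac{\dd E_s}{a(s)} .
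\]
We have $\EE I_\infty=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}a(t)^{-1}\,\dd t$. The integral converges at $0$. It also converges at infinity, since the substitution $1+t=e^u$ gives
\[
\int_0^\infty\frac{(1+t)^{\beta-1}}{a(t)}\,\dd t
\le\sum_{k\ge0}e^{\beta(k+1)\pi}\int_0^\pi\frac{\dd u}{1+e^{2k\pi}\sin^2u}
=\sum_{k\ge0}\frac{\pi e^{\beta(k+1)\pi}}{\sqrt{1+e^{2k\pi}}}<\infty .
\]
So $I_\infty<\infty$ almost surely. At the times $t=e^{k\pi}-1$ we have $a(t)=1$, and hence $|X(t)|\ge|x_0|e^{-I_\infty/2}$. Therefore $\PP\{X(t)\to0\}=0$ for every $x_0\ne0$.
\end{exam}

\begin{exam}\label{ex2}
Write $t$ for $t_1$. Take $f=g=0$ and
\[
\rho(t,x)=-\operatorname{sgn}(x)\min\big\{|x|,\ \max(e^{-t},|x-1|)\big\},
\]
which is $1$-Lipschitz in $x$. Then $X(t)=1+e^{-t}$ solves~\eqref{sde} and does not tend to $0$.

Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,-\frac12]$, $H=1$ on $[\frac12,\infty)$ and $H'(0)>0$. Put
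\[
V=x^2+H(z),\qquad z=e^t(x-1).
\]
Then $V\ge x^2$, with equality for $x\le\frac12$. So (V1) and (D) hold and $V$ is radially unbounded. Moreover $L_2V=0$ and
\[
L_1V=2x\rho+H'(z)(z+e^t\rho).
\]
If $|z|\le\frac12$, then $z+e^t\rho=-\min(e^t,1-z)\le0$; otherwise $H'(z)=0$. It follows that (V4) holds with $\gamma_2=0$ and
\[
\gamma_1(x)=2|x|\min(|x|,|x-1|)\quad(x\ne1),\qquad\gamma_1(1)=H'(0).
\]
This rate is positive for every $x\ne0$, but it is not lower semicontinuous at $x=1$. The trivial solution is not globally stochastically asymptotically stable.
\end{exam}

\end{document}
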